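\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\def\HH{\mathcal H}
\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\Sym{\mathbb S}
\def\OO{\mathcal O}
\newcommand{\fp}{\hat f}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title[Conditional Stability at a Single Solution]{Conditional Stability at a Single Solution of a Severely Ill-Posed Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rates for nonlinear statistical inverse problems in Hilbert scales have been derived from a H\"older stability estimate in which one argument is fixed at the true solution. We ask at which true solutions this estimate can hold when the effective dimension $\mathcal N$ is logarithmic. Entropy proofs of instability do not decide this, since they produce an unstable pair and prescribe neither member. We prove that a closed set is the set of stable solutions of some admissible operator, with uniform constants, if and only if its $\eps$-entropy is $O(\mathcal N(\eps)\log(1/\eps))$. For the Calder\'on problem we prove that there is no stable solution at all. In every dimension $n\geq2$, every bounded real potential has smooth real perturbations whose effect on the full Dirichlet-to-Neumann map is smaller than any power of their size. The same holds for every smooth conductivity. In contrast, one additional scalar measurement can make a prescribed potential H\"older stable.
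\end{abstract}
\maketitle

\section{Introduction}
We consider a nonlinear equation
\[
A(\fp)=\hat g,
\]
where $A$ maps a subset of a real separable Hilbert space $\HH$ into a reproducing kernel Hilbert space $\HH'$ of functions on a Polish space $X$. The data are
\begin{equation}\label{Model}
y_i=\hat g(x_i)+\zeta_i,\qquad 1\leq i\leq m,
\end{equation}
with independent design points $x_i$ of law $\nu$ and independent centred errors $\zeta_i$. Smoothness is measured in the Hilbert scale $\HH_a$, with norms $\norm{f}_a=\norm{L^af}_\HH$, of an unbounded positive operator $L$.

Abhishake~\cite{Abh} analysed Tikhonov regularization for this model under the conditional stability estimate
\begin{equation}\label{Stab}
\|f-\fp\|_{-p}\leq\alpha\,\|A(f)-A(\fp)\|_\nu^{s}\qquad\text{for all } f\in Q.
\end{equation}
Here $\norm{\cdot}_\nu$ is the norm of $L^2(X,\nu)$ and $Q$ is bounded in some $\HH_\theta$. The assumption is taken from Werner and Hofmann~\cite{WH}; see also~\cite{EH,GHH}. The resulting rates are polynomial in $m$. One of the cases treated is an effective dimension $\mathcal N(\lambda)\leq C\log(1/\lambda)$, see \cite[Assumption~8 and Corollary~4.4]{Abh}.

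These two hypotheses pull in opposite directions. A logarithmic effective dimension is the mark of a severely ill-posed problem, and it rules out a H\"older estimate for all pairs in a Sobolev ball. However, one argument of~\eqref{Stab} is fixed, and for nonlinear operators this matters. The operator $A(f)=\|f-\fp\|_{-p}^2\,g$ has a one-dimensional range and satisfies~\eqref{Stab} with $s=1/2$. We therefore ask:
\begin{quote}
\emph{At which true solutions can a severely ill-posed problem satisfy~\eqref{Stab}? Does the Calder\'on problem have even one such solution?}
\end{quote}

The closest earlier work is that of Mandache~\cite{Man}, who showed that the logarithmic stability estimate of Alessandrini~\cite{Ale} is optimal up to its exponent. The method was generalized in~\cite{DR,Isa,KRS}. See~\cite{SJ} for recent entropy bounds and~\cite{AN} for statistical minimax bounds. The method uses the pigeonhole principle to find, near a given potential, \emph{two other} potentials with almost equal data. This is compatible with~\eqref{Stab} at the given potential. Mandache also gave an example anchored at the zero potential, but it is complex valued. As noted in~\cite{Isa}, the nonlinearity is the obstacle to an explicit real example. The positive results of~\cite{Car,Rand} restrict both arguments, to a finite-dimensional family or to a set of large prior probability.

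Perturbations that are nearly invisible in a \emph{homogeneous} conductor are known. Ammari, Kang, Lee and Lim~\cite{AKLL} shrink radial layered inclusions whose polarization tensors vanish to high order. Chesnel, Hyv\"onen and Staboulis~\cite{CHS} cancel finitely many measurements in the plane by a fixed point argument, which requires the linearized measurements to be linearly independent. We borrow both the shrinking and the use of a fixed point. In our situation the background has no symmetry, and the linear independence fails.

We obtain the following answers.
\begin{itemize}
\item[-] The possible sets of stable solutions are characterized by a single entropy condition (Theorem~\ref{Thm:sets}).
\item[-] The Calder\'on problem is H\"older stable at no bounded real potential and at no smooth conductivity, whatever finite smoothness is imposed on the perturbations (Theorem~\ref{Thm:main} and Corollary~\ref{Cor:cond}). Hence there is no true solution at which honest confidence sets shrink polynomially (Corollary~\ref{Cor:stat}).
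\item[-] One extra linear measurement restores~\eqref{Stab} at a prescribed potential (Proposition~\ref{Prop:extra}). So the previous statement cannot follow from smoothing, analyticity or entropy alone.
\end{itemize}

Section~\ref{Sec:Notation} fixes the setting. Section~\ref{Sec:Analysis} treats general operators, and Section~\ref{Sec:Calderon} treats the Calder\'on problem. The Appendix proves two auxiliary estimates.

\section{Notation and Assumptions}\label{Sec:Notation}
Let $L$ be self-adjoint and strictly positive with compact inverse. Denote its eigenvalues by $\ell_1\leq\ell_2\leq\cdots$ and its orthonormal eigenvectors by $v_j$. Fix $p,\theta>0$ and an open ball $Q$ of $\HH_\theta$. By interpolation, the norms $\norm{\cdot}_a$ with $a<\theta$ are H\"older equivalent on $Q$. Thus the validity of~\eqref{Stab} for some $\alpha,s$ does not depend on $p$, and nothing is lost by excluding $p=0$.

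The kernel of $\HH'$ is real valued, bounded and measurable. Let $I_\nu:\HH'\to L^2(X,\nu)$ be the inclusion and $T_\nu=I_\nu^*I_\nu$. Let $t_1\geq t_2\geq\cdots$ be the positive eigenvalues of $T_\nu$, with eigenvectors $e_j$ orthonormal in $\HH'$. The effective dimension is $\mathcal N(\lambda)=\sum_jt_j/(t_j+\lambda)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}[Logarithmic effective dimension]\label{Ass:log}
For some $\beta>0$,
\[
c\exp(-Cj^{1/\beta})\leq t_j\leq C\exp(-cj^{1/\beta}),\qquad j\geq1.
\]
\end{assumption}
Then $\mathcal N(\lambda)\asymp\log^\beta(1/\lambda)$ as $\lambda\to0$. The case considered in~\cite{Abh} corresponds to $\beta=1$.

\begin{definition}
An operator $A:\mathcal D(A)\to\HH'$ is \emph{admissible} if $\mathcal D(A)\supset Q$ is closed and convex in $\HH$, and $A$ is Lipschitz and weak-to-weak sequentially continuous. It is \emph{$(\alpha,s)$-stable at} $\fp\in Q$ if~\eqref{Stab} holds. It is \emph{stable at} $\fp$ if this is so for some $\alpha,s>0$.
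\end{definition}
Admissible operators satisfy \cite[Assumption~4\,(i)--(iii)]{Abh}, and stability is part~(iv) of that assumption. For $E\subset Q$, let $H(E,\eps)$ be the logarithm of the least cardinality of an $\eps$-net in $E$ for the norm $\norm{\cdot}_{-p}$.

\section{Stability analysis}\label{Sec:Analysis}
We first determine what the general hypotheses allow. In the next theorem, necessity is Mandache's counting argument. Sufficiency uses random functionals at a sequence of scales, as in the embedding theorem of Hunt and Kaloshin~\cite{HK}. Here the functionals must also separate the points of $E$ from all other points of $Q$, without creating further stable points.

\begin{theorem}\label{Thm:sets}
Let Assumption~\ref{Ass:log} hold. Let $E\subset Q$ be nonempty and relatively closed for $\norm{\cdot}_{-p}$. The following are equivalent.
\begin{enumerate}[(a)]
\item $H(E,\eps)=O(\log^{1+\beta}(1/\eps))$ as $\eps\to0$.
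\item For some $\alpha,s>0$, some admissible operator is $(\alpha,s)$-stable at every point of $E$.
\item There is an injective operator as in (b) that is stable at no point of $Q\setminus E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $|f|=\norm{f}_{-p}$ and measure distances in this norm. Clearly (c) implies (b).

\emph{(b) implies (a).} The set $A(Q)$ lies in a ball of some radius $R$ in $\HH'$. Put $\delta=(\eps/\alpha)^{1/s}$ and choose $J\leq C\log^\beta(1/\delta)$ with $2R\sqrt{t_{J+1}}\leq\delta/2$. By~\eqref{Stab}, an $\eps$-separated subset of $E$ has a $\delta$-separated image in $L^2(X,\nu)$. The projections of the image points onto $\operatorname{span}(e_1,\dots,e_J)$ are then $\delta/(2\sqrt{t_1})$-separated in $\HH'$. There are at most $(1+4R\sqrt{t_1}/\delta)^J$ of them, which gives (a).

\emph{(a) implies (c).} Let $D\geq1$ bound the diameter of $Q$. Let $\eps_k=\exp(-2^k)$ for $k\geq k_0$, with $k_0$ large. Choose an $\eps_k^4$-net $E_k\subset E$ with $\log\#E_k\leq C_02^{k(1+\beta)}$. Choose also a finite rank spectral projection $\Pi_k$ of $L$ with $|f-\Pi_kf|\leq\eps_k^4$ on $Q$.

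Let $n_k=\lceil(2C_0+1)2^{k\beta}\rceil$, and let $\gamma_1,\dots,\gamma_{n_k}$ be independent standard Gaussian functionals on $(\operatorname{span}E_k,|\cdot|)$. The inequalities
\[
\eps_k|z-z'|\leq\max_i|\gamma_i(z-z')|\leq\eps_k^{-1}|z-z'|\qquad\text{for all }z,z'\in E_k
\]
fail with probability at most
$(\#E_k)^2\big(\eps_k^{n_k}+2n_k\exp(-\eps_k^{-2}/2)\big)<1$.
Fix functionals for which they hold, and fix $z_0\in E_k$. The functions $\eps_k\gamma_i(\cdot-z_0)$ are $1$-Lipschitz on $E_k$. Extend them to $1$-Lipschitz functions $\psi_{k,i}:(\HH,|\cdot|)\to[-D,D]$, and put $\psi_{k,0}=1$. Define
\[
\chi_k(f)=\big(3\eps_k^4-\dist(\Pi_kf,E_k)\big)_+,\qquad
\varphi_{k,i}(f)=\chi_k(f)\,\psi_{k,i}(\Pi_kf),\quad 0\leq i\leq n_k.
\]
The functions $\varphi_{k,i}$ are bounded by $D$ and $(D+1)$-Lipschitz. List them as $\varphi_1,\varphi_2,\dots$ in order of increasing $k$, and set
\[
A(f)=\sum_{j\geq1}j^{-1}\varphi_j(f)\,e_{2j-1}+\sum_{j\geq1}\exp(-\ell_j)\inner{f,v_j}_\HH e_{2j},\qquad f\in\HH.
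\]
This operator is injective and Lipschitz for $|\cdot|$. It is admissible, since $\HH$ embeds compactly in $\HH_{-p}$.

Let $\fp\in E$ and $f\in Q$ with $|f-\fp|\geq\eps:=\eps_k$. We claim that
\begin{equation}\label{Sep}
\max_{0\leq i\leq n_k}|\varphi_{k,i}(f)-\varphi_{k,i}(\fp)|\geq\eps^8.
\end{equation}
Note that $\chi_k(\fp)\geq\eps^4$. We may assume $|\chi_k(f)-\chi_k(\fp)|<\eps^8$, since otherwise $i=0$ works. Then $\chi_k(f)>0$, so $\Pi_kf$ and $\Pi_k\fp$ lie within $3\eps^4$ of points $z,z'\in E_k$ with $|z-z'|\geq\eps-8\eps^4$. For some $i$,
\[
|\psi_{k,i}(\Pi_kf)-\psi_{k,i}(\Pi_k\fp)|\geq\eps^2(\eps-8\eps^4)-6\eps^4\geq\eps^3/2.
\]
Thus $|\varphi_{k,i}(f)-\varphi_{k,i}(\fp)|\geq\eps^7/2-D\eps^8\geq\eps^8$, which proves~\eqref{Sep}.

The functions of level $k$ have indices $j\leq C2^{k\beta}$. By Assumption~\ref{Ass:log} and~\eqref{Sep}, $\|A(f)-A(\fp)\|_\nu\geq\eps_k^C$. Given $f\neq\fp$, take the least $k\geq k_0$ with $\eps_k\leq|f-\fp|$. Then $|f-\fp|\leq C\eps_k^{1/2}$, and~\eqref{Stab} follows with constants independent of $\fp\in E$.

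Finally let $\fp\in Q\setminus E$ and $a=\dist(\fp,E)>0$. For a small fixed $\tau>0$, all points $f_j=\fp+\tau\ell_j^{-\theta}v_j$ belong to $Q$. If $8\eps_k^4\leq a$, then $\chi_k$ vanishes at all points of $Q$ within distance $a/2$ of $\fp$. For the finitely many other $k$, we have $\Pi_kv_j=0$ when $j$ is large. Hence, for large $j$,
\[
\|A(f_j)-A(\fp)\|_\nu\leq C\exp(-\ell_j),\qquad |f_j-\fp|=\tau\ell_j^{-p-\theta}.
\]
So $A$ is not stable at $\fp$.
\end{proof}

For analytic operators, stable solutions can exist only because the perturbations are real.

\begin{proposition}\label{Prop:complex}
Suppose that $A$ extends holomorphically to the complex ball $\|f-\fp\|_\theta<2\tau$, with values of norm at most $R$ in the complexification of $\HH'$. For each $J$ there is a complex $f$ with
\[
\|f-\fp\|_\theta=\tau,\qquad\|f-\fp\|_{-p}\geq\tau\ell_{J+1}^{-p-\theta},\qquad\|A(f)-A(\fp)\|_\nu\leq2R\sqrt{t_{J+1}}.
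\]
\end{proposition}

\begin{proof}
Let $h$ range over the ball $\norm h_\theta<2\tau$ in the complex span of $v_1,\dots,v_{J+1}$. The equations $\langle A(\fp+h)-A(\fp),e_j\rangle_{\HH'}=0$, $j\leq J$, define an analytic set of dimension at least one at $h=0$. If it missed the sphere $\norm h_\theta=\tau$, its part inside the sphere would be a compact analytic set, and hence finite (see~\cite{Chi} for both facts). So it contains a point $h$ of the sphere. Take $f=\fp+h$.
\end{proof}

Under Assumption~\ref{Ass:log}, and if $\ell_j$ grows polynomially, the complex problem is therefore at best logarithmically stable at every point.

\section{Explicit bounds for the Calder\'on problem}\label{Sec:Calderon}
Let $\Omega\subset\RR^n$, $n\geq2$, be a bounded Lipschitz domain. Let $\fp\in L^\infty(\Omega)$ be real, and assume that zero is not a Dirichlet eigenvalue of $-\Delta+\fp$. Write $G:H^{-1}(\Omega)\to H^1_0(\Omega)$ for the inverse of this operator, $u_\varphi$ for the solution with boundary values $\varphi$, and $\Lambda_{\fp}$ for the Dirichlet-to-Neumann map. If $u^h_\varphi$ is the solution for the potential $\fp+h$, Green's formula gives
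\begin{equation}\label{Green}
\langle(\Lambda_{\fp+h}-\Lambda_{\fp})\varphi,\psi\rangle=\int_\Omega hu^h_\varphi u_\psi .
\end{equation}
For small $\norm h_\infty$ we have $hu_\varphi^h=(I+hG)^{-1}hu_\varphi$.

\begin{theorem}\label{Thm:main}
Let $\omega\subset\Omega$ be open and nonempty, and let $k\in\NN$. There is $c>0$ such that, for every sufficiently small $\eps>0$, some real $h\in C_c^\infty(\omega)$ satisfies
\[
\norm h_{C^k}\leq\eps,\qquad\norm h_{L^2}\geq\eps^{k+n+2},
\]
and, for all $\varphi,\psi\in H^{1/2}(\partial\Omega)$,
\[
|\langle(\Lambda_{\fp+h}-\Lambda_{\fp})\varphi,\psi\rangle|\leq\exp\Big(-\frac{c\log^2(1/\eps)}{\log\log(1/\eps)}\Big)\norm{u_\varphi}_{L^2(\omega)}\norm{u_\psi}_{L^2(\omega)}.
\]
\end{theorem}

On a small ball, all solutions are very close to a finite-dimensional space that resembles the harmonic polynomials of degree at most $N$. We shall make~\eqref{Green} vanish on that space. The implicit function theorem at $h=0$ is not available, because products of harmonic polynomials satisfy relations such as $x_1\cdot x_1-x_2\cdot x_2=1\cdot(x_1^2-x_2^2)$. We construct instead a regular zero of the second order term, a device familiar from control theory \cite[Chapter~20]{AS}. It is a grid of radial inclusions which do not interact.

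Let $B$ be the unit ball and $N\geq2$. We write $a\preceq b$, or $a=\OO(b)$, if $|a|\leq N^{CN}b$, where $C$ depends only on the fixed data. Let $\mathcal P$ be the space of real harmonic polynomials of degree at most $N$. Let $P_1,\dots,P_d$ be a basis of homogeneous polynomials, orthonormal in $L^2(\partial B)$; note that $d\leq(N+1)^n$. Let $\Sym$ be the space of real symmetric $d\times d$ matrices with the Frobenius norm. For a polynomial $\pi$, let $|\pi|$ be the largest modulus of its coefficients.

\begin{lemma}\label{Lem:grid}
Fix $C_0$, and let $B'\subset B$ be a ball of radius at least $N^{-C_0}$. There are real functions $b,g,w_1,\dots,w_d\in C_c^\infty(B')$ and a linear map $R:\Sym\to C_c^\infty(B')$ such that, for all $i,j$ and $S\in\Sym$,
\begin{enumerate}[(i)]
\item $-\Delta w_i=bP_i$;
\item $\int bP_jw_i=\int gP_iP_j$;
\item $\int(RS)(P_iw_j+P_jw_i)=S_{ij}$;
\item $\norm b_{C^k}+\norm g_{C^k}+\norm{w_i}_{C^k}\preceq1$, $\ \norm{RS}_{C^k}\preceq|S|$, and $1\preceq\norm b_{L^2}$.
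\end{enumerate}
\end{lemma}

\begin{proof}
Choose a Cartesian grid $Z$ with $4N+1$ points in each direction and spacing $3r$, where $r\geq N^{-C}$, such that the closed balls $\overline{B_r(z)}$, $z\in Z$, lie in $B'$. These balls are disjoint. Let $\phi(x)=\exp(-1/(1-|x|^2/r^2))$ for $|x|<r$ and $\phi=0$ elsewhere. This function satisfies the Gevrey bounds $\norm{\nabla^l\phi}_\infty\leq(C/r)^l(l!)^2$. Put $\phi_z=\phi(\cdot-z)$ and $b_z=\Delta^{N+1}\phi_z$.

\emph{Property (i).} For $P\in\mathcal P$ define
\begin{align*}
D_l(P,\psi)&=\sum_{a_1,\dots,a_l=1}^n(\partial_{a_1}\cdots\partial_{a_l}P)(\partial_{a_1}\cdots\partial_{a_l}\psi),\\
W_zP&=-\sum_{l=0}^N(-2)^lD_l(P,\Delta^{N-l}\phi_z).
\end{align*}
Since $P$ is harmonic, $\Delta D_l(P,\psi)=D_l(P,\Delta\psi)+2D_{l+1}(P,\psi)$. Also $D_{N+1}(P,\cdot)=0$. The sum therefore telescopes, and $-\Delta W_zP=b_zP$. Set $b=\sum_zb_z$ and $w_i=\sum_zW_zP_i$.

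The upper bounds for $b$ and $w_i$ follow from the Gevrey bounds and Lemma~\ref{Lem:poly}. Since $\norm{\Delta\psi}_{L^2}\geq\norm\psi_{L^2}$ on $C_c^\infty(B)$, we also have $\norm b_{L^2}\geq\norm\phi_{L^2}\geq cr^{n/2}$.

\emph{Property (ii).} The form
\[
(P,P')\mapsto\int b_zP'\,W_zP=\int\nabla W_zP'\cdot\nabla W_zP
\]
is symmetric and invariant under the orthogonal maps fixing $z$. The spaces of spherical harmonics of different degrees are irreducible and inequivalent under $O(n)$. Write $P=\sum_lP^{(l)}(\cdot-z)$ with $P^{(l)}$ homogeneous of degree $l$. By Schur's lemma the form equals
\[
\sum_{l=0}^N\mu_l\langle P^{(l)},P'^{(l)}\rangle_{L^2(\partial B)},\qquad\text{with }\mu_l\preceq1.
\]
This is $\int g_zPP'$ for $g_z(x)=\pi(|x-z|^2)\phi_z(x)$, provided that the polynomial $\pi$, of degree at most $N$, solves
\[
\int_0^r\pi(\tau^2)\,\tau^{2l+n-1}\phi(\tau)\,d\tau=\mu_l,\qquad0\leq l\leq N.
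\]
Here $\phi(\tau)$ is the radial profile. Lemma~\ref{Lem:poly}, applied on $[r/4,r/2]$, gives $|\pi|^2\preceq\int_0^r\pi(\tau^2)^2\tau^{n-1}\phi(\tau)\,d\tau$ for every real $\pi$ of degree at most $N$. So this Gram system has a solution with $|\pi|\preceq1$. Put $g=\sum_zg_z$. Different grid points contribute no cross terms, and (ii) follows together with the bound for $g$.

\emph{Property (iii).} Define $\Phi:\Sym\to L^2(B)$ by $\Phi S=\sum_{i,j}S_{ij}P_jw_i$. Its adjoint is $(\Phi^*F)_{ij}=\frac12\int F(P_iw_j+P_jw_i)$. It suffices to prove
\begin{equation}\label{Inj}
|S|\preceq\norm{\Phi S}_{L^2},
\end{equation}
for then $R=\frac12\Phi(\Phi^*\Phi)^{-1}$ satisfies (iii) and (iv).

Put $S(x,y)=\sum_{i,j}S_{ij}P_j(x)P_i(y)$ and
\[
\sigma_l(x,\xi)=(\xi\cdot\nabla_y)^lS(x,y)\big|_{y=x},\qquad
\sigma(x,\xi)=-\sum_{l=0}^N(-2)^l(\xi\cdot\xi)^{N-l}\sigma_l(x,\xi).
\]
The polynomial $\sigma$ has degree at most $4N$. Its summands are homogeneous in $\xi$ of the distinct degrees $2N-l$, so the coefficients of each are bounded by $|\sigma|$. Hence $\sigma_l(x,\xi)\preceq|\sigma|$ for $|x|\leq1$ and $|\xi|=1$. Taylor's formula $S(x,x+\xi)=\sum_l\sigma_l(x,\xi)/l!$ now gives
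\[
|S|=\norm{S(\cdot,\cdot)}_{L^2(\partial B\times\partial B)}\preceq|\sigma|.
\]

Let $F(x,y)=\sigma(x,\partial_y)\phi(y)$. This function is a polynomial in $x$ and vanishes for $|y|\geq r$. By the definition of $W_z$, we have $F(z+y,y)=(\Phi S)(z+y)$ for $z\in Z$ and $|y|<r$. The Fourier transform of $\phi$ is at least $\cos(1)\int\phi\geq cr^n$ on $B$. We apply Lemma~\ref{Lem:poly}, then Plancherel's theorem, and then Lemma~\ref{Lem:poly} on the grid $Z+y$:
\begin{align*}
|\sigma|^2&\preceq\int_B\int_B|\sigma(x,\mathrm i\xi)|^2\,d\xi\,dx\preceq\int_{|y|<r}\int_B|F(x,y)|^2\,dx\,dy\\
&\preceq\int_{|y|<r}\sum_{z\in Z}|F(z+y,y)|^2\,dy=\norm{\Phi S}_{L^2}^2.
\end{align*}
This proves~\eqref{Inj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
After a fixed translation and dilation, we may assume that $\overline B\subset\omega$ and $\|\fp\|_{L^\infty(B)}\leq1/8$. This changes the norms in the theorem by constant factors, which the final estimates absorb.

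Finitely many relations $\preceq$ occur below, and their constants depend on neither $N$ nor $\eps$. Let $C_1$ exceed all of them. Let $N$ be the largest integer with
\begin{equation}\label{Choice}
N^{C_1N}\leq\eps^{-1/16}.
\end{equation}
Then $N\geq c\log(1/\eps)/\log\log(1/\eps)$. Unmarked norms and inner products refer to $L^2(B)$.

\emph{Step 1: rescaling.} For $F\in L^2(B)$, extended by zero, let
\[
(\Gamma F)(y)=\eps^{-2}\big(G[F(\cdot/\eps)]\big)(\eps y),\qquad y\in B.
\]
The operator $\Gamma$ is self-adjoint and unitarily equivalent to the compression of $\eps^{-2}G$ to $L^2(\eps B)$. The H\"older and Sobolev inequalities give $\norm v_{L^2(\eps B)}\leq C\eps^{15/16}\norm v_{H_0^1(\Omega)}$ for all $n\geq2$. Moreover $\Gamma(-\Delta w+\eps^2\fp(\eps\,\cdot)w)=w$ for $w\in C_c^\infty(B)$. Hence
\begin{equation}\label{Gamma}
\norm\Gamma\leq C\eps^{-1/8},\qquad\norm{\Gamma(-\Delta w)-w}\leq C\eps\norm w.
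\end{equation}
We look for $h=\eps^{-2}q(\cdot/\eps)$ with $q\in C_c^\infty(B)$. Then~\eqref{Green} becomes
\begin{equation}\label{Scaled}
\langle(\Lambda_{\fp+h}-\Lambda_{\fp})\varphi,\psi\rangle=\eps^{n-2}\inner{(I+q\Gamma)^{-1}q\,u_\varphi(\eps\,\cdot),u_\psi(\eps\,\cdot)}.
\end{equation}
Let $U_1,\dots,U_d$ be the functions of Lemma~\ref{Lem:local}, so that $\norm{U_i-P_i}\leq\eps^{1/2}$. Our aim is to annihilate the symmetric matrix
\[
\mathsf M(q)_{ij}=\inner{(I+q\Gamma)^{-1}qU_i,U_j}.
\]

\emph{Step 2: exact removal of the first order term.} Put $D=\dim\Sym$ and $M=D^2+D+1$. Take $M$ disjoint balls in $B$ of radius $1/(2M)\geq N^{-C}$. Let $b^a,g^a,w_i^a,R^a$ be the objects given by Lemma~\ref{Lem:grid} in the $a$-th ball. For a unit vector $(c_a)\in\RR^M$, set
\[
b=\sum_ac_ab^a,\qquad w_i=\sum_ac_aw_i^a,\qquad R=\sum_ac_aR^a,\qquad g=\sum_ac_a^2g^a.
\]
The supports are disjoint and $\sum_ac_a^2=1$. So these objects again satisfy (i)--(iv), uniformly in $(c_a)$. The conditions
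\begin{equation}\label{Kernel}
\int bU_iU_j=0,\qquad\int(RS)U_iU_j=0\qquad\text{for all }i,j\text{ and }S\in\Sym
\end{equation}
amount to $D+D^2<M$ homogeneous linear equations for $(c_a)$. Fix a unit vector that solves them.

\emph{Step 3: the fixed point.} Let $\kappa=\eps^{k+4}$. For $|S|\leq\eps^{1/4}$, put
\[
q_S=\kappa(b+RS)+\kappa^2g.
\]
Then $\norm{q_S}_{C^k}\preceq\kappa$, so $\norm{q_S\Gamma}\leq1/2$ for small $\eps$. The Neumann series and~\eqref{Gamma} give
\[
\mathsf M(q_S)_{ij}=\int q_SU_iU_j-\inner{\Gamma(q_SU_i),q_SU_j}+\OO(\kappa^3\eps^{-1/4}).
\]
By~\eqref{Kernel}, the first term is
\[
\kappa^2\int gU_iU_j=\kappa^2\int gP_iP_j+\OO(\kappa^2\eps^{1/2}).
\]
For the second term write $\kappa^{-1}q_SU_i=bP_i+r_i$. Then $\norm{r_i-(RS)P_i}\preceq\eps^{1/2}$ and $\norm{r_i}\preceq\eps^{1/4}$. By (i) and~\eqref{Gamma}, $\norm{\Gamma(bP_i)-w_i}\preceq\eps$. Using the self-adjointness of $\Gamma$, and then (ii) and (iii), we obtain
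\begin{align*}
\kappa^{-2}\inner{\Gamma(q_SU_i),q_SU_j}
&=\inner{w_i,bP_j}+\inner{w_i,r_j}+\inner{r_i,w_j}+\inner{\Gamma r_i,r_j}+\OO(\eps)\\
&=\int gP_iP_j+S_{ij}+\OO(\eps^{3/8}).
\end{align*}
Consequently
\[
|S+\kappa^{-2}\mathsf M(q_S)|\preceq\eps^{3/8}.
\]
By~\eqref{Choice}, the continuous map $S\mapsto S+\kappa^{-2}\mathsf M(q_S)$ sends the ball $|S|\leq\eps^{1/4}$ of $\Sym$ into itself. Brouwer's theorem yields a fixed point $S$. For $q=q_S$ we then have $\mathsf M(q)=0$.

\emph{Step 4: conclusion.} By (iv) and~\eqref{Choice}, $\norm q_{C^k}\leq\kappa\eps^{-1/16}$ and
$\norm q\geq\kappa(\eps^{1/16}-C\eps^{3/16})\geq\kappa\eps^{1/8}$. Therefore
\[
\norm h_{C^k}\leq\eps^{31/16},\qquad\norm h_{L^2}\geq\eps^{k+2+n/2+1/8}.
\]
Both bounds are better than required by a positive power of $\eps$.

Interior regularity gives $\norm{u_\varphi}_{L^\infty(B)}\leq C\norm{u_\varphi}_{L^2(\omega)}$. Split $u_\varphi(\eps\,\cdot)$ into its orthogonal projection onto $\operatorname{span}(U_i)$ and a remainder. The projection has norm at most $C\norm{u_\varphi}_{L^2(\omega)}$. By Lemma~\ref{Lem:local}, the remainder has norm at most $C(5\eps)^N\norm{u_\varphi}_{L^2(\omega)}$. Split $u_\psi(\eps\,\cdot)$ in the same way. In~\eqref{Scaled} the term with both projections vanishes, and $\norm{(I+q\Gamma)^{-1}q}\leq1$. So~\eqref{Scaled} is bounded in modulus by
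\[
C(5\eps)^N\norm{u_\varphi}_{L^2(\omega)}\norm{u_\psi}_{L^2(\omega)}.
\]
The lower bound for $N$ finishes the proof.
\end{proof}

The Liouville transformation carries the result over to the equation $\nabla\cdot(\gamma\nabla u)=0$. We denote its Dirichlet-to-Neumann map by $\Lambda^{\mathrm c}_\gamma$.

\begin{corollary}\label{Cor:cond}
Let $\Omega$ be smooth, let $\hat\gamma\in C^\infty(\overline\Omega)$ be positive, and let $k\geq4$. For every small $\eps$ there is a positive $\gamma\in C^\infty(\overline\Omega)$ with $\norm{\gamma-\hat\gamma}_{C^k}\leq C\eps$, $\norm{\gamma-\hat\gamma}_{L^2}\geq c\eps^{2(k+n+2)}$, and
\[
\|\Lambda^{\mathrm c}_\gamma-\Lambda^{\mathrm c}_{\hat\gamma}\|_{L^2(\partial\Omega)\to L^2(\partial\Omega)}\leq\exp\Big(-\frac{c\log^2(1/\eps)}{\log\log(1/\eps)}\Big).
\]
\end{corollary}

\begin{proof}
Put $\hat w=\hat\gamma^{1/2}$ and $\fp=\Delta\hat w/\hat w$. The Dirichlet operator $-\Delta+\fp$ is positive definite. Take $h$ from Theorem~\ref{Thm:main} with $\overline\omega\subset\Omega$. Let $w$ solve $(-\Delta+\fp+h)w=0$ with $w=\hat w$ on $\partial\Omega$, and put $\gamma=w^2$. Elliptic regularity gives $\norm{w-\hat w}_{C^k}\leq C\eps$. Since $h=\Delta w/w-\Delta\hat w/\hat w$, interpolation between $L^2$ and $H^4$ yields
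\[
\norm h_{L^2}\leq C\norm{w-\hat w}_{H^2}\leq C\norm{\gamma-\hat\gamma}_{L^2}^{1/2}.
\]
Let $\mathsf D=\Lambda_{\fp+h}-\Lambda_{\fp}$. For smooth $\varphi,\psi$,
\[
\langle(\Lambda^{\mathrm c}_\gamma-\Lambda^{\mathrm c}_{\hat\gamma})\varphi,\psi\rangle=\inner{\mathsf D(\hat w\varphi),\hat w\psi}-\inner{\mathsf D\hat w,\hat w\varphi\psi}.
\]
The Poisson kernel of $-\Delta+\fp$ is bounded on $\omega\times\partial\Omega$, so $\norm{u_\varphi}_{L^2(\omega)}\leq C\norm\varphi_{L^1(\partial\Omega)}$. Theorem~\ref{Thm:main} now bounds both terms.
\end{proof}

We next place the problem in the setting of Section~\ref{Sec:Notation}. Let $\Omega=B$ and $\omega=\frac12B$. Let $L$ be the square root of the Dirichlet Laplacian of $\omega$, and let $\HH$ be the domain of $L^n$ in $L^2(\omega)$. Thus $\norm f_a=\norm{L^{n+a}f}_{L^2(\omega)}$, and $\HH$ embeds compactly in $L^\infty(\omega)$. Put $\mathcal D(A)=\{f\in\HH:\norm f_\infty\leq1\}$, with potentials extended by zero. The first Dirichlet eigenvalue of $B$ exceeds $2$, so $-\Delta+f$ is uniformly coercive for $f\in\mathcal D(A)$.

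Let $\nu$ be the uniform distribution on $X=\partial B\times\partial B$. Let $Y_i$ be a basis of real spherical harmonics, of degrees $l_i$, orthonormal for the uniform distribution on $\partial B$. Define
\[
A(f)=\sum_{i,j}a_{ij}(f)\,Y_i\otimes Y_j,\qquad a_{ij}(f)=\inner{(\Lambda_f-\Lambda_0)Y_i,Y_j}.
\]
Up to a constant factor, this is the integral kernel of $\Lambda_f-\Lambda_0$. Let $\HH'$ have the squared norm $\sum2^{l_i+l_j}a_{ij}^2$. Its reproducing kernel is bounded and continuous. The eigenvalues of $T_\nu$ are the numbers $2^{-l_i-l_j}$, so Assumption~\ref{Ass:log} holds with $\beta=2n-2$.

If $P$ is the harmonic extension of $Y_i$, the solution with potential $f$ and boundary values $Y_i$ is $P-(-\Delta+f)^{-1}(fP)$. Its norm in $L^2(\omega)$ is at most $C2^{-l_i}$. Thus~\eqref{Green} gives $|a_{ij}(f)-a_{ij}(f')|\leq C2^{-l_i-l_j}\norm{f-f'}_\infty$. Hence $A$ is admissible for every ball $Q\subset\mathcal D(A)$. Put
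\[
\varrho_C(\delta)=\exp\Big(-C\sqrt{\log(1/\delta)\log\log(1/\delta)}\Big).
\]
This function tends to zero more slowly than every power of $\delta$.

\begin{corollary}\label{Cor:stat}
For every $\fp\in Q$ there is $C$ with the following properties.
\begin{enumerate}[(a)]
\item For all small $\delta$, some $f_\delta\in Q$ satisfies $\|A(f_\delta)-A(\fp)\|_\nu\leq\delta$ and $\|f_\delta-\fp\|_{-p}\geq\varrho_C(\delta)$. In particular, $A$ is not stable at $\fp$.
\item Let the errors in~\eqref{Model} be Gaussian with variance $\Sigma^2>0$. Suppose that confidence sets have coverage at least $1-\eta$ at every point of $Q$. Then, under $\fp$, their diameter in $\HH_{-p}$ is at least $\varrho_C(1/m)$ with probability at least $1-2\eta-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{Thm:main} with $k\geq\max(n+\theta,p)$ and $\eps=\varrho_{C'}(\delta)$, where $C'$ is large. Put $f_\delta=\fp+h$. Then $\norm h_\theta\leq C\eps$, so $f_\delta\in Q$ for small $\delta$. Since $\sum_i4^{-l_i}<\infty$, the theorem gives $\|A(f_\delta)-A(\fp)\|_\nu\leq\delta$. Also
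\[
\eps^{2(k+n+2)}\leq\norm h_{L^2}^2\leq\norm h_{-p}\norm{L^{p-n}h}_{L^2}\leq C\norm h_{-p}.
\]
This proves (a).

For $\delta=1/m$, the Kullback--Leibler divergence between the laws of the sample under $\fp$ and $f_\delta$ is at most $1/(2\Sigma^2m)$. By Pinsker's inequality their total variation distance tends to zero. Under $\fp$, the confidence set therefore contains both points with probability at least $1-2\eta-o(1)$.
\end{proof}

One more number in the data changes the conclusion. The argument resembles the variational proof of Ambarzumian's theorem~\cite{Amb}.

\begin{proposition}\label{Prop:extra}
Let $\fp\in Q$, and let $u$ be the solution for $\fp$ with boundary value $1$. For all $f\in\mathcal D(A)$,
\[
\|f-\fp\|_{-n-1}^2\leq C\Big(\|A(f)-A(\fp)\|_\nu+\Big|\int_\omega(f-\fp)u^2\Big|\Big).
\]
\end{proposition}

\begin{proof}
Put $h=f-\fp$, and let $u+w$ be the solution for $f$ with boundary value $1$. Then $w\in H^1_0(B)$ and $(-\Delta+f)w=-hu$. By~\eqref{Green} and coercivity,
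\[
\int hu^2-\langle(\Lambda_f-\Lambda_{\fp})1,1\rangle=\int(|\nabla w|^2+fw^2)\geq c\norm{hu}^2_{H^{-1}(B)}.
\]
The pairing on the left is one Fourier coefficient of $A(f)-A(\fp)$. The function $u$ is positive by the maximum principle, and it is $C^1$ on $\overline\omega$. Hence $\norm h_{-n-1}=\norm h_{H^{-1}(\omega)}\leq C\norm{hu}_{H^{-1}(B)}$.
\end{proof}

We can now collect the answers. The estimate~\eqref{Stab} is compatible with a logarithmic effective dimension, exactly on the sets described in Theorem~\ref{Thm:sets}. The operator $f\mapsto(A(f),\int fu^2)$ is an analytic, severely ill-posed example that satisfies it at $\fp$, with $p=n+1$ and $s=1/2$. Once the scalar component is removed, the estimate fails at every point. We do not claim that the modulus $\varrho_C$ is sharp. Proposition~\ref{Prop:complex} gives a logarithmic lower bound at every $\fp\in Q$ for complex perturbations, and we do not know whether this is also true for real ones.

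\appendix
\section{Auxiliary estimates}

\begin{lemma}\label{Lem:poly}
Fix $C_0$. Let $\pi$ be a complex polynomial of degree at most $4N$ in at most $2n$ real variables. On the ball of radius $3$ about the origin, $\pi$ and all its derivatives are $\OO(|\pi|)$. Within that ball, let $Z$ be a Cartesian grid with $4N+1$ points in each direction and spacing at least $N^{-C_0}$, and let $B'$ be a ball of radius at least $N^{-C_0}$. Then
\[
|\pi|\preceq\max_{z\in Z}|\pi(z)|,\qquad|\pi|\preceq\norm\pi_{L^2(B')}.
\]
\end{lemma}

\begin{proof}
The first assertion follows by differentiating monomials. In one variable, each Lagrange basis polynomial of the grid has coefficients bounded by $(4N^{C_0})^{4N}$. Tensor product interpolation then gives the bound on $Z$. For the last bound, place a grid $Z'$ of spacing at least $N^{-C}$ in the concentric ball of half the radius of $B'$. Then average the inequality $|\pi|^2\preceq\sum_{z\in Z'}|\pi(z+y)|^2$ over all $y$ shorter than half that radius.
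\end{proof}

The next lemma is a version of the local expansion of Bers~\cite{Bers}, with explicit dependence on the degree. Its proof uses the classical Carleman estimate with power weights.

\begin{lemma}\label{Lem:local}
Let $\|\fp\|_{L^\infty(B)}\leq1/8$ and $0<\eps<1$. There are real $U_1,\dots,U_d\in L^2(B)$ with $\norm{U_i-P_i}_{L^2(B)}\leq\eps^{1/2}$ such that every bounded solution of $\Delta u=\fp u$ in $B$ satisfies
\[
\dist_{L^2(B)}\big(u(\eps\,\cdot),\operatorname{span}(U_1,\dots,U_d)\big)\leq C(5\eps)^N\norm u_{L^\infty(B)}.
\]
The constant $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Put $[v]_a^2=\int_B|x|^{-2a-n}v^2\,dx$. These norms increase with $a$. For a homogeneous harmonic polynomial $P$ of degree $j>a$,
\begin{equation}\label{Hom}
[P]_a^2=\norm P_{L^2(\partial B)}^2/(2j-2a).
\end{equation}

Let $a=l+\frac12$ with an integer $l\geq0$. Set $|x|=e^\tau$, multiply by $e^{-a\tau}$, and take the Fourier transform in $\tau$. On spherical harmonics of degree $j$, the operator $|x|^2\Delta$ becomes multiplication by
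\[
(a+\mathrm i\xi-j)(a+\mathrm i\xi+j+n-2),
\]
which has modulus at least $1/4$. Apply the inverse multiplier to $|x|^2\fp v$, extended by zero, and restrict the result to $B$. This defines a real linear operator $K_l$ with
\[
\Delta K_lv=\fp v\ \text{ in }B\setminus\{0\},\qquad[K_lv]_{l+1/2}\leq\tfrac12[v]_{l-1/2}.
\]
For $P$ homogeneous and harmonic of degree $l$, the function $u_P=\sum_{j\geq0}K_l^jP$ therefore solves the equation in $B\setminus\{0\}$, and
\begin{equation}\label{uP}
[u_P-P]_{l+1/2}\leq[P]_{l-1/2}=\norm P_{L^2(\partial B)}.
\end{equation}

Now let $v$ solve the equation in $B\setminus\{0\}$ with $[v]_{l-1/2}<\infty$, and let $v$ be bounded if $l=0$. Then $H=v-K_lv$ is harmonic in $B\setminus\{0\}$, and $[H]_{l-1/2}\leq\frac32[v]_{l-1/2}$. Expand $H$ in spherical harmonics. The finiteness of this norm excludes the terms of degree less than $l$. It also excludes all singular terms, except $\log|x|$ when $n=2$ and $l=0$. That term is absent too, because $v$ is bounded and the circular means of $K_0v$ tend to zero along a sequence of radii tending to zero.

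So $H=\sum_{j\geq l}H_j$ with $H_j$ homogeneous and harmonic of degree $j$. By orthogonality and~\eqref{Hom},
\[
[H_l]_{l-1/2}\leq[H]_{l-1/2},\qquad[H-H_l]_{l+1/2}\leq\sqrt3\,[H]_{l-1/2}.
\]
Since $v-u_{H_l}=K_lv+(H-H_l)-(u_{H_l}-H_l)$, we conclude that
\[
[v-u_{H_l}]_{l+1/2}\leq\Big(\tfrac12+\tfrac{3\sqrt3}2+\tfrac32\Big)[v]_{l-1/2}\leq5[v]_{l-1/2}.
\]

Start with $v=u$, and apply this step to the successive remainders for $l=0,\dots,N$. We obtain $u'\in\operatorname{span}(u_{P_i})$ with
\[
[u-u']_{N+1/2}\leq5^{N+1}[u]_{-1/2}\leq C5^N\norm u_{L^\infty(B)}.
\]
Finally, $\norm{v(\eps\,\cdot)}_{L^2(B)}\leq\eps^a[v]_a$ for $a\geq0$. Together with~\eqref{uP}, this proves both assertions for $U_i=\eps^{-\deg P_i}u_{P_i}(\eps\,\cdot)$.
\end{proof}

\end{document}
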